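\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Non-Linear Filters Gain at Most a Constant Factor over the Kalman Filter for Log-Concave Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kalman filter is the best linear estimator of a signal observed in noise. For a non-Gaussian signal the optimal Bayesian filter is usually intractable, and it can be better by an arbitrarily large factor. It is proven that this cannot happen when the signal is log-concave and the measurement noise is Gaussian. The total mean square signal error of the Kalman smoother, and that of the Kalman--Bucy filter, is at most $3$ times the optimal error. For the discrete-time Kalman filter the factor is a universal constant, which can be taken to be $7$ by a recent sharp entropy bound. The constants do not depend on the dimension, the time horizon, the dynamics or the signal-to-noise ratio. The result is extended to sensors with bounded Fisher information, to the variational Bayesian adaptive Kalman filter (VB-AKF) on the random walk model, and to the prediction of Langevin sampler output. Examples show why the hypotheses are needed.
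\end{abstract}

\end{frontmatter}

\section{Introduction}

The Kalman filter \cite{kalman,jazwinski} uses only the means and covariances of a state space model. It is optimal for Gaussian models, but it is routinely applied to signals that are bounded, skewed or constrained. One would like to know how much is lost by doing so, since that is all a more expensive filter could recover.

The question also arises in adaptive Markov chain Monte Carlo (MCMC). Mbalawata, S\"arkk\"a, Vihola and Haario \cite{vbam} tune the proposal of the adaptive Metropolis algorithm \cite{am} by passing the samples through the variational Bayesian adaptive Kalman filter (VB-AKF) \cite{sn,sh}. The input of that filter is far from Gaussian. Their article closes by suggesting that non-linear or particle filters could take its place.

In this article we bound what a non-linear filter can gain when the signal is log-concave. This class contains Gaussian, Laplace, logistic and exponential laws, and uniform laws on convex bodies. It is closed under linear dynamics and under conditioning on convex constraints. In Gaussian measurement noise, we show that the gain in total mean square signal error is at most a factor of $3$ for smoothing and for continuous-time filtering, and at most a universal factor for discrete-time filtering. To our knowledge, no dimension-free bound of this kind was known for a general signal covariance.

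We then return to the two ingredients of \cite{vbam}. On the random walk model, the VB-AKF learns a full noise covariance matrix and comes within the same universal factor of the optimal filter. When the signal is the Langevin diffusion of a log-concave target, a linear predictor built from the target's mean and covariance is within a factor of $3$ of the best predictor.

Section~\ref{sec:review} discusses earlier bounds and Section~\ref{sec:filters} describes the filters. The main theorem is proved in Section~\ref{sec:proof} and is applied to adaptive filters and samplers in Section~\ref{sec:adaptive}. Section~\ref{sec:examples} contains the counterexamples.

\section{Linear and Optimal Bayesian Estimation}\label{sec:review}

A random vector is \emph{log-concave} if it has a density $e^{-V}$ on some affine subspace, where $V$ is convex and may take the value $+\infty$. Linear images and weak limits of log-concave vectors are log-concave, and all their moments are finite.

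Let $X\in\R^N$ have covariance $C$, and let $Y=X+Z$ with $Z$ an independent standard Gaussian vector. The errors of the optimal estimator and of the best affine estimator are
\begin{equation}\label{eq:static}
 \mmse(X)=\E\,|X-\E[X\mid Y]|^2
 \qquad\text{and}\qquad \tr\bigl(C(I+C)^{-1}\bigr).
\end{equation}
In the minimax setting, near-optimality of linear estimators is classical for hyperrectangles and related sets \cite{dlm,jn}. In the Bayesian setting one needs a lower bound for $\mmse(X)$, and three kinds are available.

The posterior Cram\'er--Rao bound \cite{tmn} involves the Fisher information of the signal. This is infinite for uniform and exponential laws, and the bound is then void.

Entropy bounds avoid this difficulty. They were developed for log-concave laws by Marsiglietti and Kostina \cite{mk} and by Aras, Lee, Pananjady and Courtade \cite{alpc}. Writing $h$ for differential entropy, the strongest input of this type is that every log-concave $U$ with a density on $\R^m$ satisfies
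\begin{equation}\label{eq:slicing}
 2h(U)\ge \log\det\bigl(2\pi e\Cov U\bigr)-bm
\end{equation}
for a universal constant $b$. This is the entropy form \cite{bm} of Bourgain's slicing problem, solved by Klartag and Lehec \cite{kl} using an estimate of Guan \cite{guan}. The sharp value $b=\log(2\pi/e)<0.84$ is obtained in the preprint \cite{openai}. Applied directly, \eqref{eq:slicing} bounds $\mmse(X)$ through the \emph{geometric} mean of the eigenvalues of $C(I+C)^{-1}$. That mean can be far smaller than the arithmetic mean needed in \eqref{eq:static}.

Finally, a Poincar\'e inequality with constant $c_P$ gives $\mmse(X)\ge\tr C/(1+c_P)$. See \cite{klartag23} for a bound on $c_P$, and \cite{lz} for further links between estimation and functional inequalities. When $C$ is a multiple of the identity, Guan's estimate already shows that the two quantities in \eqref{eq:static} are comparable. However, $c_P\ge\|C\|$, so even an optimal Poincar\'e constant does not settle the filtering problem. For a random walk observed at $n$ times, the resulting bound has order $1$, whereas the error has order $n$.

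The difficulty is thus that the covariance of a trajectory has eigenvalues on many scales. A filter must in addition be causal.

\section{Filters for Log-Concave Signals}\label{sec:filters}

\subsection{Kalman Filter}

Consider the model
\begin{equation}\label{eq:model}
 x_k=A_{k-1}x_{k-1}+q_{k-1},\qquad y_k=H_kx_k+r_k,\qquad k=1,\dots,n.
\end{equation}
All of $x_0$, $q_k$ and $r_k$ are independent. The vectors $x_0$ and $q_k$ are log-concave, possibly degenerate, and $r_k\sim\mathcal N(0,\Sigma_k)$ with $\Sigma_k\succ0$. We call $s_k=H_kx_k$ the \emph{signal}. The error of estimates $\hat s_1,\dots,\hat s_n$ is measured in units of the noise:
\begin{equation}\label{eq:risk}
 \sum_{k=1}^n\E\bigl[(s_k-\hat s_k)^T\Sigma_k^{-1}(s_k-\hat s_k)\bigr].
\end{equation}
Let $F_{\rm opt}$ be the minimum of \eqref{eq:risk} when $\hat s_k$ is any function of $y_{1:k}$. Let $S_{\rm opt}$ be the minimum when it is any function of $y_{1:n}$. The corresponding minima over affine functions are $F_{\rm lin}$ and $S_{\rm lin}$. They are attained by the Kalman filter and the Kalman smoother.

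The proof uses only that $(s_1,\dots,s_n)$ is log-concave and independent of the noise. It therefore also covers dependent disturbances and convexly constrained trajectories.

In continuous time, let $(s_t)_{0\le t\le t_1}$ be a measurable, mean-square continuous process with log-concave finite-dimensional distributions. It is observed through $\ud y_t=s_t\,\ud t+\ud W_t$, with $W$ an independent Brownian motion. Let $F^c_{\rm opt}$ and $F^c_{\rm lin}$ be the minima of $\int\E|s_t-\hat s_t|^2\,\ud t$ over causal and over causal affine estimates. For a linear state equation with white process noise, the latter is attained by the Kalman--Bucy filter.

\subsection{Variational Bayesian Adaptive Kalman Filter}\label{sec:vb}

The default model in \cite{vbam} is the random walk
\begin{equation}\label{eq:rw}
 x_k=x_{k-1}+q_{k-1},\qquad y_k=x_k+r_k,\qquad r_k\sim\mathcal N(0,R),
\end{equation}
in $\R^d$, with $R$ unknown. We take the $q_k$ to be identically distributed, centred and log-concave. Their covariance is known and non-singular, and we choose coordinates in which it is $I$. Their law is otherwise unknown.

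Assume $\mu_1I\preceq R\preceq\mu_2I$ for given constants $0<\mu_1\le\mu_2$. For a symmetric matrix $M$, let $[M]$ be the result of clipping its eigenvalues to $[\mu_1,\mu_2]$. This is the Frobenius projection onto the convex set $\{\mu_1I\preceq\Sigma\preceq\mu_2I\}$. Algorithm~\ref{alg:vb} is the VB-AKF without forgetting, as used in \cite{vbam}, except that the bounds are enforced by clipping at each iteration.

\begin{algorithm}[H]
\caption{VB-AKF for the random walk model}\label{alg:vb}
\begin{itemize}
\item Fix $m_0$, $P_0\succ0$, $\Sigma_0=[\Sigma_0]$, $\nu_0>d+1$ and an integer $J\ge1$.
\item For $k=1,2,\dots$, put $a_k=1/(\nu_0+k-d-1)$, $P_k^-=P_{k-1}+I$ and $\Sigma^{(1)}=\Sigma_{k-1}$. For $j=1,\dots,J$, compute
\begin{align*}
 K^{(j)}&=P_k^-\bigl(P_k^-+\Sigma^{(j)}\bigr)^{-1},\qquad P^{(j)}=(I-K^{(j)})P_k^-,\\
 m^{(j)}&=m_{k-1}+K^{(j)}(y_k-m_{k-1}),\\
 \Sigma^{(j+1)}&=\bigl[(1-a_k)\Sigma_{k-1}+a_kP^{(j)}+a_k(y_k-m^{(j)})(y_k-m^{(j)})^T\bigr].
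\end{align*}
Return $m_k=m^{(J)}$, $P_k=P^{(J)}$ and $\Sigma_k=\Sigma^{(J+1)}$.
\end{itemize}
\end{algorithm}

\subsection{Sampler Output as a Signal}\label{sec:langevin}

In adaptive MCMC the input of the filter is the chain. Let $\pi\propto e^{-V}$ with $V$ smooth and convex on $\R^d$, and let $\bar\theta$ and $C_\pi$ be its mean and covariance. The usual small-step model for a Metropolis chain with proposal shape $\Sigma\succ0$ is the Langevin diffusion \cite{rgg}
\begin{equation}\label{eq:langevin}
 \ud\theta_t=-\Sigma\nabla V(\theta_t)\,\ud t+(2\Sigma)^{1/2}\,\ud W_t.
\end{equation}
We take it to be stationary. If $\pi$ were Gaussian, the Kalman prediction step would give
\begin{equation}\label{eq:predictor}
 \hat\theta_t=\bar\theta+\exp\bigl(-t\Sigma C_\pi^{-1}\bigr)(\theta_0-\bar\theta).
\end{equation}
We will use this predictor for all log-concave $\pi$.

\section{Proof of Near-Optimality of the Kalman Filter}\label{sec:proof}

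Our main result is the following theorem.

\begin{theorem}\label{th:main}
For every log-concave signal, in every dimension and over every time horizon,
\[
 S_{\rm lin}\le3\,S_{\rm opt},\qquad
 F^c_{\rm lin}\le3\,F^c_{\rm opt},\qquad
 F_{\rm lin}\le c_*\,F_{\rm opt}.
\]
Here $c_*=3+4\max\{1,16b/15\}$, with $b$ as in \eqref{eq:slicing}. The value of $b$ in \cite{openai} gives $c_*=7$.
\end{theorem}

Only the last inequality uses \eqref{eq:slicing}. The proof needs one definition and four lemmas. Scalar functions act on symmetric matrices through their eigenvalues. For $\lambda\ge0$ put
\[
 \ell(\lambda)=\frac{\lambda}{1+\lambda},\qquad
 \phi(\lambda)=\begin{cases}\lambda-\lambda^2/4,&\lambda\le2,\\ 1,&\lambda\ge2.\end{cases}
\]
We have $\phi\ge\ell$, because $(1-\lambda/4)(1+\lambda)\ge1$ on $[0,2]$.

\begin{definition}[Stein matrix]
Let $X\in\R^N$ be centred. A Stein matrix for $X$ is an integrable random positive semidefinite matrix $T$, defined jointly with $X$, such that
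\begin{equation}\label{eq:stein}
 \E\langle X,g(X)\rangle=\E\tr\bigl(T\,Dg(X)\bigr)
\end{equation}
for every $C^1$ map $g:\R^N\to\R^N$ with bounded derivative.
\end{definition}

Taking $g$ linear shows that $\E T=\Cov X$.

The first lemma is not new. The construction is due to Fathi \cite{fathi}, and the differential identity to Klartag \cite{klartag14}. To our knowledge, the second moment bound is due to Chen and Klartag \cite{ck} and, in the weighted form, to Letwin \cite{letwin}. We include a proof for completeness.

\begin{lemma}\label{lem:stein}
Every centred log-concave $X$ with covariance $C$ has a Stein matrix $T$ such that, for every deterministic $B\succeq0$,
\begin{equation}\label{eq:second}
 \E\tr(BTBT)\le2\tr(BCBC).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $X$ is \emph{regular}: it has density $e^{-V}$ on a bounded open convex set $K$, where $V$ is convex and smooth, and $V$ and its derivatives of all orders are bounded. We use the following facts from \cite{bb,klartag14}. There is a smooth convex $\psi$ on $\R^N$ such that $e^{-\psi}$ is a probability density and $\nabla\psi$ is a diffeomorphism onto $K$ carrying $e^{-\psi}$ to $e^{-V}$. Its Hessian $T=\nabla^2\psi$ is positive definite and bounded.

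Take expectations under $e^{-\psi}$ and realize $X$ as $\nabla\psi$. Since $\nabla\psi$ and $T$ are bounded, integration by parts gives \eqref{eq:stein}.

\emph{A differential inequality.} The change of variables formula reads
\begin{equation}\label{eq:ma}
 \log\det T=-\psi+V(\nabla\psi).
\end{equation}
Write $T^{ab}$ for the entries of $T^{-1}$, sum over repeated indices, and set
\[
 Lu=T^{ab}\partial_{ab}u-(\partial_aV)(\nabla\psi)\,\partial_au,\qquad
 \Gamma(u,v)=T^{ab}\partial_au\,\partial_bv,
\]
with $\Gamma(u)=\Gamma(u,u)$. Differentiating \eqref{eq:ma} once shows that $Lu=e^{\psi}\partial_a(e^{-\psi}T^{ab}\partial_bu)$. Hence $\E[vLu]=-\E\,\Gamma(u,v)$ for smooth compactly supported $v$. Differentiating twice gives
\[
 LT=-T+M+T\,\nabla^2V(\nabla\psi)\,T,\qquad
 M_{ij}=\tr\bigl(T^{-1}\partial_iT\;T^{-1}\partial_jT\bigr).
\]
Let $u=\frac12\tr(BTBT)$ and $w=T^{ab}\tr(B\,\partial_aT\,B\,\partial_bT)\ge0$. Since $\nabla^2V\succeq0$,
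\[
 Lu=\tr(BTB\,LT)+w\ \ge\ -2u+\tr(BTBM)+w.
\]
The last two terms are unchanged by a linear change of coordinates in which $B$ transforms like $T^{-1}$. At a given point we may therefore assume $T=I$ and $B=\mathrm{diag}(b_i)$. By the symmetry of third derivatives,
\[
 \tr(BTBM)-w=\sum_{i,j,k}(b_i^2-b_ib_j)(\partial_{ijk}\psi)^2
 =\tfrac12\sum_{i,j,k}(b_i-b_j)^2(\partial_{ijk}\psi)^2\ge0.
\]
Thus $Lu\ge2w-2u$.

\emph{Integration.} Let $\eta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The sublevel sets of $\psi$ are compact, and $L\psi=N-\langle\nabla V(\nabla\psi),\nabla\psi\rangle$ is bounded. The test function $v=\int_\psi^\infty\eta(t/m)\,\ud t$ has size $O(m)$, so
\[
 \E[\eta(\psi/m)\Gamma(\psi)]=\E[vL\psi]=O(m).
\]
Consequently $\zeta_m=\eta(\psi/m)$ satisfies $\E\,\Gamma(\zeta_m)=O(1/m)$. The function $u$ is bounded, and $\Gamma(u)\le2uw$ by the Cauchy--Schwarz inequality. Therefore
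\[
 2\E[\zeta_m^2(w-u)]\le-2\E[\zeta_m\Gamma(\zeta_m,u)]
 \le O(m^{-1/2})\,\bigl(\E[\zeta_m^2w]\bigr)^{1/2}.
\]
Letting $m\to\infty$ gives $\E w\le\E u$.

The Brascamp--Lieb inequality \cite{bl} states that $\Var f\le\E\,\Gamma(f)$. Summing it over the entries of $B^{1/2}TB^{1/2}$ gives
\[
 2\E u-\tr(BCBC)\le\E w\le\E u,
\]
which is \eqref{eq:second}.

\emph{General $X$.} Add a small Gaussian vector, condition on a large ball and recentre. This gives regular $X_j$ converging to $X$ in distribution, with convergence of second moments. By \eqref{eq:second} their Stein matrices $T_j$ are bounded in $L^2$, so a subsequence of $(X_j,T_j)$ converges in distribution to some $(X,T)$. Both $|X_j|^2$ and $T_j$ are uniformly integrable, and so \eqref{eq:stein} passes to the limit. Inequality \eqref{eq:second} does so by Fatou's lemma.
\end{proof}

The next lemma is the key step, and it treats all scales of the covariance at once. It says that a contraction cannot stay close to the identity while having a small derivative.

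\begin{lemma}\label{lem:contraction}
Let $X$ be centred and log-concave with covariance $C$. For every $C^1$ and $1$-Lipschitz map $g:\R^N\to\R^N$,
\[
 \E\langle X,X-g(X)\rangle+2\,\E\|Dg(X)\|_F^2\ \ge\ \tr\phi(C).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:stein}, the left side is the expectation of $\tr(T(I-Dg))+2\|Dg\|_F^2$. Choose an orthonormal eigenbasis of $T$, with eigenvalues $t_i$. The diagonal entries $\alpha_i$ of $Dg$ in this basis are at most $1$. Hence
\[
 \tr(T(I-Dg))+2\|Dg\|_F^2\ge\sum_i\bigl(t_i(1-\alpha_i)+2\alpha_i^2\bigr)\ge\tr\omega(T),
\]
where
\[
 \omega(t)=\min_{\alpha\le1}\{t(1-\alpha)+2\alpha^2\}
 =\begin{cases}t-t^2/8,&0\le t\le4,\\ 2,&t\ge4.\end{cases}
\]
The function $\omega$ is non-decreasing, and $\omega(t)\ge t-t^2/8$ for all $t\ge0$.

Let $\lambda_i$ be the eigenvalues of $C$. Let $B$ have the same eigenvectors as $C$ and the eigenvalues $2/\max\{2,\lambda_i\}$. The matrix $B^{1/2}TB^{1/2}$ has the same eigenvalues as $T^{1/2}BT^{1/2}\preceq T$. By monotonicity of $\omega$ and Lemma~\ref{lem:stein},
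\[
 \E\tr\omega(T)\ge\E\tr(BT)-\tfrac18\E\tr(BTBT)\ge\tr(BC)-\tfrac14\tr(BCBC).
\]
The eigenvalues of $BC$ are $\min\{\lambda_i,2\}$, so the right side equals $\tr\phi(C)$.
\end{proof}

We now apply this to the posterior mean. Given $Y=X+Z=y$, the law of $X$ is a log-concave law multiplied by $e^{-|x-y|^2/2}$. By \cite{bl}, it satisfies
\begin{equation}\label{eq:poincare}
 \Var\bigl(f(X)\mid Y\bigr)\le\E\bigl[|\nabla f(X)|^2\mid Y\bigr]
\end{equation}
for differentiable Lipschitz $f$.

\begin{lemma}\label{lem:static}
If $X$ is log-concave with covariance $C$, then
\[
 3\mmse(X)\ge\tr\phi(C)\ge\tr\ell(C).
\]
\end{lemma}

\begin{proof}
Assume that $X$ is centred, and let $m(y)=\E[X\mid Y=y]$. Differentiating Bayes' formula gives $Dm(y)=\Cov(X\mid Y=y)$. By \eqref{eq:poincare} we have $0\preceq Dm\preceq I$. Apply Lemma~\ref{lem:contraction} to $g(x)=m(x+z)$ and average over standard Gaussian $z$. The first term becomes $\E\langle X,X-m(Y)\rangle=\mmse(X)$. For the second,
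\[
 \E\|Dm(Y)\|_F^2\le\E\tr Dm(Y)=\mmse(X).\qedhere
\]
\end{proof}

To handle causality, we compare the mutual information $\mathcal I(X;Y)$ with its Gaussian value.

\begin{lemma}\label{lem:info}
Let $X$ be log-concave with covariance $C$, and let $c_b=\max\{1,16b/15\}$. Then
\begin{align}
 2\mathcal I(X;Y)&\ge\tfrac13\log\det(I+C),\label{eq:info1}\\
 2\mathcal I(X;Y)&\ge\log\det(I+C)-3c_b\mmse(X).\label{eq:info2}
\end{align}
\end{lemma}

\begin{proof}
The identity of Guo, Shamai and Verd\'u \cite{gsv} states that
\[
 2\mathcal I(X;Y)=\int_0^1\gamma^{-1}\mmse(\sqrt\gamma X)\,\ud\gamma.
\]
By Lemma~\ref{lem:static}, the integrand is at least $\frac13\sum_i\lambda_i/(1+\gamma\lambda_i)$. This gives \eqref{eq:info1}.

For \eqref{eq:info2}, let primes denote projection onto the eigenvectors of $C$ with $\lambda_i>3/2$. The vector $Y'$ is log-concave, so \eqref{eq:slicing} gives
\[
 2\mathcal I(X;Y)\ge2h(Y')-2h(Z')\ge\sum_{\lambda_i>3/2}\bigl(\log(1+\lambda_i)-b\bigr).
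\]
For $\lambda>3/2$ we have $\phi(\lambda)\ge15/16$, and hence $b\le c_b\phi(\lambda)$. On $[0,3/2]$ we have $\log(1+\lambda)\le\phi(\lambda)$. Indeed, their difference vanishes at $0$, increases up to $\lambda=1$, and then decreases to $15/16-\log(5/2)>0$. Thus $\log\det(I+C)-2\mathcal I(X;Y)\le c_b\tr\phi(C)$, and Lemma~\ref{lem:static} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In discrete time put $X_k=\Sigma_k^{-1/2}s_k$ and $Y_k=\Sigma_k^{-1/2}y_k=X_k+Z_k$. Stack these into vectors $X$ and $Y$, and let $C=\Cov X$.

\emph{Smoothing.} We have $S_{\rm opt}=\mmse(X)$ and $S_{\rm lin}=\tr\ell(C)$, so the claim is Lemma~\ref{lem:static}.

\emph{Continuous-time filtering.} Duncan's theorem \cite{duncan} states that $F^c_{\rm opt}=2\mathcal I(s;y)$. The quantity $F^c_{\rm lin}$ is the optimal error for a Gaussian signal with the same covariance. It therefore equals $\sum_i\log(1+\lambda_i)$, where $\lambda_i$ are the eigenvalues of the covariance operator.

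Integrate $\ud y$ against the first $m$ eigenfunctions. This gives an observation of the first $m$ Karhunen--Lo\`eve coefficients in standard Gaussian noise. The coefficient vector is log-concave, being a limit of Riemann sums. Data processing and \eqref{eq:info1} give $3F^c_{\rm opt}\ge\sum_{i\le m}\log(1+\lambda_i)$. Let $m\to\infty$.

\emph{Discrete-time filtering.} Let $\Pi_k=\Cov(X_k\mid Y_{1:k-1})$. Let $\bar\Pi_k$ be the error covariance of the best affine predictor of $X_k$ from $Y_{1:k-1}$. Then $\E\Pi_k\preceq\bar\Pi_k$, and the linear innovations decomposition gives
\[
 F_{\rm lin}=\sum_k\tr\ell(\bar\Pi_k),\qquad
 \log\det(I+C)=\sum_k\log\det(I+\bar\Pi_k).
\]
The law of $X_k$ given $Y_{1:k-1}$ is a marginal of a log-concave posterior. Applying Lemma~\ref{lem:static} to it yields
\begin{equation}\label{eq:step1}
 \sum_k\E\tr\phi(\Pi_k)\le3F_{\rm opt}.
\end{equation}
The chain rule for entropy and the Gaussian maximum entropy property give $2\mathcal I(X;Y)\le\sum_k\E\log\det(I+\Pi_k)$. Together with \eqref{eq:info2}, this shows that
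\begin{equation}\label{eq:step2}
 \sum_k\bigl(\log\det(I+\bar\Pi_k)-\E\log\det(I+\Pi_k)\bigr)\le3c_bS_{\rm opt}.
\end{equation}

To combine these bounds, define
\[
 p(\lambda)=\ell(\lambda)-\tfrac43\log(1+\lambda),\qquad
 \chi(\lambda)=\max\{p(\lambda),-\lambda/3\}.
\]
Both functions in the maximum are decreasing. The function $p(\lambda)+\lambda/3$ vanishes at $0$, decreases on $[0,2]$, and is convex and increasing on $[2,\infty)$. Its positive part is therefore convex. Thus $\chi$ is convex and decreasing, and so is the matrix function $M\mapsto\tr\chi(M)$.

We claim that
\begin{equation}\label{eq:chi}
 \chi(\lambda)\le\phi(\lambda)-\tfrac43\log(1+\lambda).
\end{equation}
Since $\ell\le\phi$, it suffices to show that $f(\lambda)=\phi(\lambda)+\lambda/3-\frac43\log(1+\lambda)$ is non-negative. On $[2,\infty)$ its minimum is $f(3)=2-\frac43\log4>0$. On $[0,2]$ it starts at $0$, increases up to $\lambda=5/3$, and then decreases to $f(2)>0$. This proves \eqref{eq:chi}.

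Monotonicity and Jensen's inequality now give
\begin{align*}
 \tr p(\bar\Pi_k)&\le\tr\chi(\bar\Pi_k)\le\tr\chi(\E\Pi_k)\le\E\tr\chi(\Pi_k)\\
 &\le\E\tr\phi(\Pi_k)-\tfrac43\E\log\det(I+\Pi_k).
\end{align*}
Summing over $k$ and using \eqref{eq:step1} and \eqref{eq:step2}, we obtain
\[
 F_{\rm lin}\le3F_{\rm opt}+4c_bS_{\rm opt}.
\]
Since $S_{\rm opt}\le F_{\rm opt}$, the proof is complete.
\end{proof}

\section{Consequences for Adaptive Filters and Samplers}\label{sec:adaptive}

\subsection{General Sensors and Random Noise Covariances}

Keep the signal and the error \eqref{eq:risk}, but allow arbitrary measurements. We say that they have \emph{information at most $\kappa$} if, for each $k$ and each bounded statistic $\hat f(y_{1:k})$, the function $G(s_{1:k})=\E[\hat f\mid s_{1:k}]$ is differentiable and
\begin{equation}\label{eq:fisher}
 \sum_{j\le k}(\nabla_{s_j}G)^T\Sigma_j\nabla_{s_j}G\le\kappa\Var(\hat f\mid s_{1:k}).
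\end{equation}
This is the Cram\'er--Rao inequality for a regular model whose Fisher information is at most $\kappa\,\mathrm{diag}(\Sigma_j^{-1})$. The sensors may be non-linear, and their noise need not be log-concave.

\begin{theorem}\label{th:sensors}
If the signal is log-concave and the measurements have information at most $\kappa$, then every filter has error at least $F_{\rm lin}/(c_*(1+\kappa))$, and every smoother has error at least $S_{\rm lin}/(3(1+\kappa))$. Here $F_{\rm lin}$ and $S_{\rm lin}$ are computed for the model \eqref{eq:model}.
\end{theorem}

\begin{proof}
Use the coordinates $X_j=\Sigma_j^{-1/2}s_j$, and introduce auxiliary observations $Y_j=X_j+Z_j$ with independent Gaussian noise. Let $f$ be a coordinate of $X_{1:k}$, and let $\hat f(y_{1:k})$ be a bounded estimator of it. By the Cauchy--Schwarz inequality, \eqref{eq:poincare} and \eqref{eq:fisher},
\begin{align*}
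 \E\Var(f\mid Y_{1:k})
 &\le(1+\kappa)\bigl(\E(f-G)^2+\kappa^{-1}\E\Var(G\mid Y_{1:k})\bigr)\\
 &\le(1+\kappa)\bigl(\E(f-G)^2+\E\Var(\hat f\mid X_{1:k})\bigr)
 =(1+\kappa)\,\E(f-\hat f)^2.
\end{align*}
Truncation extends this to square integrable $\hat f$. Sum over the coordinates to be estimated and apply Theorem~\ref{th:main}.
\end{proof}

Theorem~\ref{th:sensors} is a posterior Cram\'er--Rao bound in which the inverse covariance of the signal replaces its Fisher information.

It covers the measurement model behind the VB-AKF. Suppose that $r_k=R_k^{1/2}Z_k$, where $(R_k)$ is any random sequence of covariances, independent of the signal and of $(Z_k)$. Suppose also that $\E R_k=\Sigma_k$ and $\E R_k^{-1}\preceq\kappa\Sigma_k^{-1}$. Then $\nabla_{s_j}G=\E[\hat fR_j^{-1/2}Z_j\mid s_{1:k}]$, and \eqref{eq:fisher} follows from the Cauchy--Schwarz inequality. The Kalman filter that uses $\Sigma_k$ still has error $F_{\rm lin}$. It is therefore within a factor $c_*(1+\kappa)$ of the exact Bayesian filter. For inverse Wishart $d\times d$ covariances with $\nu>d+1$ degrees of freedom, $\kappa=\nu/(\nu-d-1)$.

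\subsection{Convergence of the VB-AKF}

If the noise covariance is constant but unknown, the factor $c_*$ is recovered by learning it.

\begin{theorem}\label{th:vb}
In the setting of Section~\ref{sec:vb}, Algorithm~\ref{alg:vb} satisfies $\E\|\Sigma_k-R\|_F^2\to0$, and
\[
 \limsup_{n\to\infty}\frac{1}{F_{\rm opt}}\sum_{k=1}^n\E\bigl[(x_k-m_k)^TR^{-1}(x_k-m_k)\bigr]\le c_*.
\]
Here $F_{\rm opt}$ is the error up to time $n$ of the optimal filter, which knows $R$ and the laws of $x_0$ and $q_k$.
\end{theorem}

\begin{proof}
We use the standard freezing argument of stochastic approximation \cite{bmp}. Bounds $O(\cdot)$ on random quantities hold in every $L^p$ with $p<\infty$. Their constants may depend on the model.

\emph{Stability.} Let $K_k$ and $\tilde\Sigma_k$ be the values of $K^{(J)}$ and $\Sigma^{(J)}$ at time $k$. Then
\[
 P_k^{-1}=(P_k^-)^{-1}+\tilde\Sigma_k^{-1},\qquad
 K_k=P_k\tilde\Sigma_k^{-1},\qquad
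 G_k:=I-K_k=P_k(P_k^-)^{-1}.
\]
Hence $\frac{\mu_1}{1+\mu_1}I\preceq P_k\preceq\mu_2I$ for $k\ge1$. With $\rho^2=\mu_2/(1+\mu_2)$, we get for $k\ge2$
\[
 G_k^TP_k^{-1}G_k\preceq(P_{k-1}+I)^{-1}\preceq\rho^2P_{k-1}^{-1}.
\]
It follows that $\|G_k\cdots G_{j+1}\|\le c\rho^{k-j}$ on every path.

Put $e_k=x_k-m_k$ and $v_k=e_{k-1}+q_{k-1}+r_k$. Since $e_k=G_k(e_{k-1}+q_{k-1})-K_kr_k$, both $e_k$ and $v_k$ are $O(1)$. The covariance update is
\[
 \Sigma_k=[\Sigma_{k-1}+a_kU_k],\qquad U_k=P_k+G_kv_kv_k^TG_k^T-\Sigma_{k-1}=O(1).
\]
The same bound holds for the inner iterations. So $\Sigma_k$ and $\tilde\Sigma_k$ differ from $\Sigma_{k-1}$ by $O(1/k)$.

\emph{Freezing.} For large $k$, let $k_0=k-\lceil\sqrt k\rceil$ and $\Sigma=\Sigma_{k_0}$. The steady-state filter for this $\Sigma$ has
\[
 P=P(\Sigma)=(\Sigma+I/4)^{1/2}-I/2,\qquad K=(P+I)^{-1},\qquad G=I-K.
\]
These are commuting positive definite matrices, and $c_0I\preceq G\preceq\rho I$ for a constant $c_0>0$. For $k_0<j\le k$ we have $\tilde\Sigma_j-\Sigma=O(k^{-1/2})$. The identity $P_j-P=P_j(P^{-1}-P_j^{-1})P$ gives
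\begin{equation}\label{eq:riccati}
 P_j-P=G_j(P_{j-1}-P)G+K_j(\tilde\Sigma_j-\Sigma)K.
\end{equation}
Thus $P_j-P$ and $K_j-K$ are $O(k^{-1/2}+\rho^{j-k_0})$.

Define $\bar e_{k_0}=0$ and $\bar e_j=G(\bar e_{j-1}+q_{j-1})-Kr_j$. Then
\[
 e_j-\bar e_j=G(e_{j-1}-\bar e_{j-1})-(K_j-K)v_j,
\]
so $e_j-\bar e_j=O(k^{-1/2})$ for $j\in\{k-1,k\}$. Let $\E_0$ be the expectation given all states and measurements up to time $k_0$, and put $\Delta=R-\Sigma$. Compare the covariance recursion of $\bar e_j$ with the identity $P=G(P+I)G+K\Sigma K$. For the same two values of $j$, this gives
\begin{equation}\label{eq:errcov}
 \E_0[e_je_j^T]=P+\sum_{i\ge0}G^iK\Delta KG^i+O(k^{-1/2}).
\end{equation}
Using also $P+G(P+I+\Sigma)G=\Sigma$, we find
\[
 \E_0U_k=G\Delta G+\sum_{i\ge1}G^iK\Delta KG^i+O(k^{-1/2}).
\]

\emph{Contraction.} Each $G^iK$ is symmetric and positive definite. Therefore
\[
 \tr(\Delta\,\E_0U_k)\ge c_0^2\|\Delta\|_F^2-O(k^{-1/2}).
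\]
The projection $[\cdot]$ is non-expansive and fixes $R$. Hence $\delta_k=\E\|\Sigma_k-R\|_F^2$ satisfies
\[
 \delta_k\le(1-2c_0^2a_k)\,\delta_{k-1}+O(k^{-3/2}).
\]
Since $\sum_ka_k=\infty$, we conclude that $\delta_k\to0$.

By \eqref{eq:errcov}, $\E[e_ke_k^T]\to P(R)\succ0$. By \eqref{eq:riccati}, the error covariance of the Kalman filter that knows $R$ has the same limit. The ratio of the two cumulative errors therefore tends to $1$, and Theorem~\ref{th:main} applies.
\end{proof}

\subsection{Prediction of Sampler Output}

Lemma~\ref{lem:contraction} also applies to the diffusion \eqref{eq:langevin}, although its path need not be log-concave. Write $|x|_\Sigma^2=x^T\Sigma^{-1}x$. Let $\lambda_i$ be the eigenvalues of $C=\Sigma^{-1/2}C_\pi\Sigma^{-1/2}$, and put
\[
 \Lambda(t)=\sum_i\lambda_i\bigl(1-e^{-t/\lambda_i}\bigr).
\]

\begin{theorem}\label{th:mcmc}
In the setting of Section~\ref{sec:langevin}, for every $\Sigma\succ0$ and $t>0$,
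\begin{equation}\label{eq:jump}
 \tfrac13\Lambda(t)\le\tfrac12\E|\theta_t-\theta_0|_\Sigma^2\le\Lambda(t).
\end{equation}
Moreover, the linear predictor \eqref{eq:predictor} satisfies
\[
 \E|\theta_t-\hat\theta_t|_\Sigma^2\le3\,\E\bigl|\theta_t-\E[\theta_t\mid\theta_u,\ u\le0]\bigr|_\Sigma^2.
\]
\end{theorem}

\begin{proof}
Pass to $X_t=\Sigma^{-1/2}(\theta_t-\bar\theta)$, written in an eigenbasis of $C$. Its semigroup is self-adjoint, with Dirichlet form $\E|\nabla f|^2$ \cite{bgl}. Let $\sigma_i$ be the spectral measure of the $i$th coordinate function. It has mass $\lambda_i$ and first moment $1$. With $\sigma=\sum_i\sigma_i$,
\[
 \varepsilon(t):=\tfrac12\E|X_t-X_0|^2=\int(1-e^{-t\xi})\,\sigma(\ud\xi).
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \E[X_{0,i}X_{t,i}]\ge\lambda_ie^{-t/\lambda_i},
\end{equation}
which proves the upper bound in \eqref{eq:jump}.

For the lower bound, rescale space by $t^{-1/2}$ and time by $t^{-1}$, so that $t=1$. The map $g(x)=\E[X_{1/2}\mid X_0=x]$ is smooth. It is $1$-Lipschitz, because convexity of $V$ prevents two solutions driven by the same noise from moving apart. Lemma~\ref{lem:contraction} gives
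\[
 \tr\phi(C)\le\int\bigl(1-e^{-\xi/2}+2\xi e^{-\xi}\bigr)\,\sigma(\ud\xi).
\]
With $z=e^{-\xi/2}$ we have $\xi\le z^{-1}-z$. The integrand is therefore at most
\[
 (1-z^2)\Bigl(\frac1{1+z}+2z\Bigr)\le\frac52(1-z^2).
\]
Hence $\varepsilon(1)\ge\frac25\tr\phi(C)$.

It remains to check that $\phi(\lambda)\ge\frac56\lambda(1-e^{-1/\lambda})$. For $\lambda\le2/3$, use $1-\lambda/4\ge5/6$. For $2/3\le\lambda\le2$, use $xe^{-x}\ge1/4$ on $[1/2,3/2]$ with $x=1/\lambda$. For $\lambda\ge2$, use $\lambda(1-e^{-1/\lambda})\le1$. This proves \eqref{eq:jump}.

By the Markov property and self-adjointness, the optimal prediction error equals $\varepsilon(2t)$, which is at least $\Lambda(2t)/3$. By \eqref{eq:jensen}, the error of \eqref{eq:predictor} is
\[
 \sum_i\E\bigl(X_{t,i}-e^{-t/\lambda_i}X_{0,i}\bigr)^2
 \le\sum_i\lambda_i\bigl(1-e^{-2t/\lambda_i}\bigr)=\Lambda(2t).\qedhere
\]
\end{proof}

\begin{remark}
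There is a discrete counterpart for the proximal sampler \cite{lst}, which draws $y\sim\mathcal N(\theta,\Sigma)$ and then $\theta'$ from the posterior given $y$. In stationarity, $\frac12\E|\theta'-\theta|^2_\Sigma=\mmse(\Sigma^{-1/2}\theta)$. By Lemma~\ref{lem:static}, this lies between $\frac13\tr\ell(C)$ and $\tr\ell(C)$ for every log-concave target. The spectral measure $\sigma$ was studied for isotropic targets in \cite{kl22}.
\end{remark}

\section{Examples}\label{sec:examples}

Each of the following examples changes one hypothesis of Theorem~\ref{th:main} and makes the ratio unbounded.

\subsection{A Signal That Is Not Log-Concave}
Let $s=\pm a$ with equal probabilities, observed once in standard Gaussian noise. The linear error $a^2/(1+a^2)$ tends to $1$ as $a\to\infty$. The estimator $a\,\mathrm{sign}(y)$ has error at most $4a^2e^{-a^2/2}$, which tends to $0$.

\subsection{Uniform Measurement Noise}
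Let $s_k=\vartheta\sim\mathcal N(0,1)$ and $y_k=\vartheta+u_k$, with independent $u_k$ uniform on $[-1,1]$. At time $k$ the Kalman filter has mean square error $1/(3k+1)$. The midrange of $y_{1:k}$ has mean square error $2/((k+1)(k+2))$. The first sequence is not summable and the second is. So \eqref{eq:fisher} cannot be replaced by log-concavity of the noise.

\subsection{A Single State Component}
Regard $(\vartheta,u_k)$ from the previous example as the state, and observe the signal $\vartheta+u_k$ in Gaussian noise of variance $\gamma^2$. This is a model of the form \eqref{eq:model}. For fixed $k$ and $\gamma\to0$, the errors in $\vartheta$ of the Kalman filter and of the midrange approach the two values above. Their ratio has order $k$. Hence there is no universal bound for each state component, or between error covariances in the matrix order.

\section{Conclusion and Discussion}

We have shown that the covariance of a log-concave signal determines the optimal smoothing and filtering errors in Gaussian noise up to universal constants. The Riccati recursion therefore supplies a lower bound as well as an upper bound for the error of an intractable Bayesian filter. No non-linear smoother can gain more than $4.8$ dB in the error \eqref{eq:risk}, and with $c_*=7$ no non-linear filter can gain more than $8.5$ dB. No observability, controllability or stability assumption is needed.

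For the programme proposed in \cite{vbam}, Theorem~\ref{th:mcmc} shows that on log-concave targets a non-linear filter can reduce the innovations of the Langevin diffusion by at most a factor of $3$ in mean square. Larger gains must come from targets that are not log-concave, or from particular directions as in the last example. The theorem concerns the diffusion with a fixed proposal shape. It makes no claim about the transient behaviour of an adaptive Metropolis run.

The constants $3$ and $7$ are not claimed to be sharp. We do not know whether the worst case is already attained in dimension one. It would also be useful to extend Theorem~\ref{th:vb} beyond the random walk model, where our proof uses the symmetry of the steady-state gain.

\begin{thebibliography}{99}
\bibitem{alpc} E. Aras, K.-Y. Lee, A. Pananjady, T.A. Courtade, A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors, arXiv:1902.08582.
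\bibitem{bgl} D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.
\bibitem{bmp} A. Benveniste, M. M\'etivier, P. Priouret, Adaptive Algorithms and Stochastic Approximations, Springer, 1990.
\bibitem{bb} R.J. Berman, B. Berndtsson, Real Monge--Amp\`ere equations and K\"ahler--Ricci solitons on toric log Fano varieties, Ann. Fac. Sci. Toulouse Math. 22 (2013).
\bibitem{bm} S. Bobkov, M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{bl} H.J. Brascamp, E.H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, J. Funct. Anal. 22 (1976).
\bibitem{ck} Y. Chen, B. Klartag, Digesting the proof of the sharp thin-shell inequality, preprint, 2026.
\bibitem{dlm} D.L. Donoho, R.C. Liu, B. MacGibbon, Minimax risk over hyperrectangles, and implications, Ann. Statist. 18 (1990).
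\bibitem{duncan} T.E. Duncan, On the calculation of mutual information, SIAM J. Appl. Math. 19 (1970).
\bibitem{fathi} M. Fathi, Stein kernels and moment maps, Ann. Probab. 47 (2019).
\bibitem{guan} Q. Guan, A note on Bourgain's slicing problem, arXiv:2412.09075.
\bibitem{gsv} D. Guo, S. Shamai, S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005).
\bibitem{am} H. Haario, E. Saksman, J. Tamminen, An adaptive Metropolis algorithm, Bernoulli 7 (2001).
\bibitem{jazwinski} A.H. Jazwinski, Stochastic Processes and Filtering Theory, Academic Press, 1970.
\bibitem{jn} A. Juditsky, A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss, Ann. Statist. 46 (2018).
\bibitem{kalman} R.E. Kalman, A new approach to linear filtering and prediction problems, J. Basic Eng. 82 (1960).
\bibitem{klartag14} B. Klartag, Logarithmically-concave moment measures I, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.
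\bibitem{klartag23} B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, arXiv:2303.14938.
\bibitem{kl22} B. Klartag, J. Lehec, Bourgain's slicing problem and KLS isoperimetry up to polylog, Geom. Funct. Anal. 32 (2022).
\bibitem{kl} B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal. 35 (2025).
\bibitem{lst} Y.T. Lee, R. Shen, K. Tian, Structured logconcave sampling with a restricted Gaussian oracle, in: Conference on Learning Theory, 2021.
\bibitem{letwin} B. Letwin, The KLS constant is $O(\log^{1/4}n)$, preprint, 2026.
\bibitem{lz} S. Li, I. Zadik, Functional inequalities from the fundamental limits of Bayesian estimation, arXiv:2611.05831.
\bibitem{mk} A. Marsiglietti, V. Kostina, A lower bound on the differential entropy of log-concave random vectors with applications, arXiv:1704.07766.
\bibitem{vbam} I.S. Mbalawata, S. S\"arkk\"a, M. Vihola, H. Haario, Adaptive Metropolis algorithm using variational Bayesian adaptive Kalman filter, arXiv:1308.5875.
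\bibitem{openai} OpenAI, A sharp entropy bound and the simplex inequality for isotropic constants, preprint, October 2026, github.com/openai/math.
\bibitem{rgg} G.O. Roberts, A. Gelman, W.R. Gilks, Weak convergence and optimal scaling of random walk Metropolis algorithms, Ann. Appl. Probab. 7 (1997).
\bibitem{sh} S. S\"arkk\"a, J. Hartikainen, Variational Bayesian adaptation of noise covariances in non-linear Kalman filtering, arXiv:1302.0681.
\bibitem{sn} S. S\"arkk\"a, A. Nummenmaa, Recursive noise adaptive Kalman filtering by variational Bayesian approximations, IEEE Trans. Automat. Control 54 (2009).
\bibitem{tmn} P. Tichavsk\'y, C.H. Muravchik, A. Nehorai, Posterior Cram\'er--Rao bounds for discrete-time nonlinear filtering, IEEE Trans. Signal Process. 46 (1998).
\end{thebibliography}

\end{document}
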